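# Multiuser Orthogonal Linear Relaying: The Jointly Optimal Power and Channel Resource Allocation Cannot Be Approximated Within Any Computable Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a Gaussian network in which $N$ single-antenna users transmit in orthogonal intervals and cooperate to deliver one user's message. Relaying is linear; that is, amplify-and-forward (AF) may act on blocks of any length. We prove that when $N$ is part of the input, no algorithm, whatever its running time, approximates the optimal rate within any constant factor, or within any computable factor $f(N)=N^{o(1)}$. Indeed, it is undecidable whether linear relaying attains at least a fraction $1-\epsilon$ of the Shannon capacity or at most a fraction $1/f(N)$ of it. This holds for fully connected reciprocal networks whose capacity is given, within a factor $1-\epsilon$, by a closed-form expression. In contrast, AF along a single path is always within a factor $O(N^3)$ of capacity. We also give explicit networks in which block processing nearly attains capacity, while symbol-by-symbol AF with arbitrary time sharing loses a factor polynomial in $N$.**

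***Index Terms*—Amplify-and-forward relaying, user cooperation, resource allocation, undecidability, projection games.**

## I. INTRODUCTION

Users of a wireless network can raise their achievable rates by relaying for one another [1]. Orthogonal amplify-and-forward (AF) schemes [2] are among the simplest ways to do so, because only one node transmits at a time and no relay decodes. The design task is then to allocate the power and the channel resource. For two users, Mesbah and Davidson [3] found the optimal powers in closed form. They also showed, under a mild condition on the signal-to-noise ratio (SNR), that the remaining search is quasi-convex.

The schemes in [3] forward symbol by symbol, so each relayed block is as long as the block that was heard. A linear relay need not obey this restriction. It can forward a few linear combinations of a long block, and thus divide both its power and its channel resource among signal subspaces. For one relay on a frequency-division channel, El Gamal, Mohseni and Zahedi [4] reduced the optimization over all such operations to a finite-dimensional problem. It is natural to seek a corresponding formula or algorithm for $N$ users, or at least a design that attains a guaranteed fraction of the optimal rate.

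In this paper we will show that no such algorithm exists. Let $R_{\rm AF}$ be the largest rate of one user under linear relaying, with no bound on the frame length, and let $C$ be the Shannon capacity. Fix $\epsilon\in(0,1/2]$ and a computable $f(N)=N^{o(1)}$ with $f\ge3$. We will prove that no algorithm distinguishes

$$R_{\rm AF}\ge(1-\epsilon)C\qquad\text{from}\qquad R_{\rm AF}\le C/f(N)$$

(see Section V). The networks involved have independent noises and positive reciprocal gains, and $C$ is known within a factor $1-\epsilon$. Their sizes, and the ranges of their gains and power budgets, are unbounded. The factor cannot be raised to an arbitrary polynomial, since a single path attains $C/(3N^3)$ (see Section VI).

The closest earlier result is that of Wydaeghe [5], who proved that the Shannon capacity of full-duplex Gaussian networks with interference is uncomputable, and found the order of the best computable *additive* approximation.¹ That work uses the theorem MIP\*=RE of Ji *et al.* [6] and represents measurement projections by signal subspaces, as we will. Our networks have no interference, their capacity is essentially known, and the gap is an unbounded *ratio*. To obtain such a ratio, the converse must apply to schemes that are very far from optimal.

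Our construction (see Section III) turns a two-player projection game into a four-hop network. Its layout follows the label-cover reductions for network design in [7], [8]. The main new step is the converse (see Section IV). From any linear scheme with a non-negligible rate, we extract one player's strategy from the *power allocation* of one tier of relays, and the other player's strategy from the *channel resource allocation* of the next tier. The same argument gives a polynomial separation between block and symbol-by-symbol AF (see Section VI). Quantum strategies appear only in the analysis; all the signals are classical.

¹ Computational hardness of scalar gain optimization in full-duplex AF networks was conjectured in [9]; that is a different problem from ours. See [10] for iterative design of dimension-reducing linear relays, [11] for undecidability of network coding, and [12] for multiple access channels built from games.

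## II. SYSTEM MODEL AND DIRECT FORMULATION

A network consists of users (Nodes $1,\dots,N$), a destination (Node 0), rational gains $\gamma_{ij}\ge0$, and rational power budgets $\bar P_i>0$. A frame has $T$ symbol intervals. A schedule, fixed in advance, assigns each interval to at most one user. When Node $i$ transmits $x$, every other Node $j$ receives

$$\sqrt{\gamma_{ij}}\,x+z, \tag{1}$$

where all noise samples are independent $\mathcal{CN}(0,1)$ variables. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

In a *linear scheme*, Node 1 holds a code vector $\mathbf s\sim\mathcal{CN}(0,I)$. Each transmitted symbol is a linear combination of the samples that its sender received earlier in the frame and, in the case of Node 1, of the entries of $\mathbf s$. Users may transmit many times and may relay for each other in cycles. Let $\mathbf x_i$ collect the symbols sent by Node $i$, and let $\mathbf y_0$ collect the samples at the destination. With an outer code across frames, the joint allocation problem is

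$$R_{\rm AF}=\sup\ \frac1T I(\mathbf s;\mathbf y_0)\quad\text{subject to}\quad \mathsf E\|\mathbf x_i\|^2\le T\bar P_i\ \text{ for all }i, \tag{2}$$

where the supremum is over $T$, the schedule and the coefficients.

Problem (2) is the $N$-user, block-linear form of the target-rate problem in [3], with the other users' targets equal to zero. Adding independent codewords of those users cannot help Node 1: they could be revealed to the destination and then removed, which only saves energy. Thus $R_{\rm AF}$ is an intercept of the $N$-user linear rate region.

Let $R_d$ be the value of (2) when the frame must be a concatenation of sub-frames, no received sample is used outside its own sub-frame, and Node 1 sends at most $d$ symbols per sub-frame. The sub-frames may have different schedules, powers and coefficients. In particular, $R_1$ covers symbol-by-symbol AF with arbitrary time sharing.

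Finally, let $C$ be the capacity from Node 1 to Node 0 with arbitrary causal processing, under the same scheduling rule and power constraints. The cut-set bound [13] and concavity of the logarithm give, for every set $\mathcal S$ of users containing Node 1,

$$C\le\log\Big(1+\sum_{i\in\mathcal S,\,j\notin\mathcal S}\gamma_{ij}\bar P_i\Big). \tag{3}$$

In particular, $R_{\rm AF}\le C\le\bar C$, where $\bar C=\bar P_1\sum_{j\ne1}\gamma_{1j}$.

## III. COOPERATIVE NETWORKS FROM PROJECTION GAMES

In this section we construct the networks and derive their achievable rates.

### A. Projection games

A *projection game* $G$ has finite question sets $U$ and $V$, a rational distribution $\mu$ on $U\times V$ with positive marginals, finite nonempty answer sets $A_u$ and $B$, and maps $\pi_{uv}:A_u\to B$. Two players receive $u$ and $v$ and answer $a$ and $b$, respectively. They win if $b=\pi_{uv}(a)$. Throughout, pairs $(u,v)$ range over the support of $\mu$.

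The classical value $\omega(G)$ is the largest winning probability when each answer is a function of the corresponding question. The entangled value $\omega^*(G)$ is the supremum when the answers have probabilities $\langle\psi,(M_{ua}\otimes M'_{vb})\psi\rangle$. Here $\psi$ is a unit vector in a finite-dimensional tensor product, and the matrices for each question are positive semidefinite and sum to $I$.

For positive semidefinite $k\times k$ matrices with $\sum_aM_{ua}\preceq I$ and $\sum_bM'_{vb}\preceq I$, we have

$$\sum_{u,v}\mu(u,v)\sum_a\operatorname{tr}\big(M_{ua}M'_{v,\pi_{uv}(a)}\big)\le k\,\omega^*(G). \tag{4}$$

To see this, complete each family so that it sums to $I$, transpose the second player's matrices, and take $\psi=k^{-1/2}\sum_ie_i\otimes e_i$.

A *perfect family* consists of orthogonal projections $E_{ua}$ and $E'_{vb}$ on some $\mathbb C^n$, $n\ge1$, such that

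$$\sum_aE_{ua}=\sum_bE'_{vb}=I,\qquad E_{ua}E'_{vb}=0\ \text{ if }b\ne\pi_{uv}(a). \tag{5}$$

The range of $E_{ua}$ then lies in that of $E'_{v,\pi_{uv}(a)}$. We will use the following known form of MIP\*=RE; cf. [14]. Appendix A derives it from [6].

*Lemma 1:* From a Turing machine one can compute a projection game $G$ that has a perfect family if the machine halts, and has $\omega^*(G)\le35/36$ otherwise.

Let $G^t$ be the game in which $t$ independent question pairs are drawn and all must be won. Tensor products of a perfect family for $G$ form a perfect family for $G^t$. Dinur, Steurer and Vidick [15, Theorem 1] proved that there are absolute constants $c_1,c_2>0$ such that every projection game satisfies

$$\omega^*(G^t)\le\big(1-c_1(1-\omega^*(G))^{c_2}\big)^{t/2}. \tag{6}$$

We call a game *balanced*, with integer parameter $L$, if

$$\mu(v)\le1/L\ \text{ for all }v,\qquad 1+2|U|+|V|\le3L. \tag{7}$$

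Any game can be balanced by setting $L=|U|+|V|$ and then splitting each $v$ into $\lceil L\mu(v)\rceil$ equally likely copies. This adds at most $L$ questions and preserves perfect families. It increases neither value, because the second player of the original game can choose a copy at random.

### B. Structure of the network

Fix a balanced game $G$, an integer $g\ge4$, and a rational $\beta\in(0,1/g]$. A *profile* $p$ is a choice of numbers

$$p_{ua}\in\{1/|A_u|,\,2/|A_u|,\dots,1\},\qquad \sum_ap_{ua}\le2\ \text{ for all }u.$$

There are finitely many profiles. A profile *supports* a perfect family if $\operatorname{rank}E_{ua}\le np_{ua}$ for all $u$ and $a$. Rounding the normalized ranks upward to this grid shows that every perfect family is supported by some profile.

The users and the main links of the network $\mathcal N(G,p,g,\beta)$ are listed in Table I. The large gain $\Gamma\ge2g+|V|$ will be specified in the proof of Proposition 1.

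**TABLE I. Users and main links**

| Tier | Node | $3L\bar P_i$ | Heard by | Gain |
|---|---|---|---|---|
| 0 | Node 1 | $1/g$ | each $[u]$ | $\mu(u)$ |
| 1 | $[u]$, $u\in U$ | $2$ | each $[u,a]$ | $\Gamma$ |
| 2 | $[u,a]$, $a\in A_u$ | $3gp_{ua}$ | each $[v,\pi_{uv}(a)]$ | $\mu(v\mid u)$ |
| 3 | $[v,b]$, $v\in V$, $b\in B$ | $4g$ | Node 0 | $\Gamma$ |

Every other link is *weak*. The weak links have positive gains that satisfy

$$\sum_{(i,j)\ \rm weak}\gamma_{ij}\bar P_i\le\frac{\beta^2}{3L}. \tag{8}$$

We choose them so that the network is equivalent to a reciprocal one. Multiplying a user's budget by a constant and dividing its outgoing gains by that constant changes none of $R_{\rm AF}$, $R_d$, $C$ and $\bar C$. Apply this scaling with the constant $\zeta^\ell$ in tier $\ell$, where $0<\zeta<1$. Give the reverse of each main inter-user link the same gain as that link, and give all remaining links the gain $\zeta$.

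The inter-user gains are now symmetric. On each weak link, $\gamma_{ij}\bar P_i$ is at most $\zeta$ times a known constant, so (8) holds for a computable rational $\zeta$. In the analysis we undo the scaling and work with Table I and (8).

### C. Achievable rates

Define $R^\circ=1/(3L(g+3))$. By (8), $\bar C\le(1/g+1/g^2)/(3L)$, and hence

$$R^\circ\ge\frac{g^2}{(g+1)(g+3)}\,\bar C\ge(1-4/g)\,\bar C. \tag{9}$$

*Proposition 1:* For a gain $\Gamma$ computable from $G$ and $g$, the network $\mathcal N(G,p,g,\beta)$ has $C\ge R^\circ$. If $p$ supports a perfect family, then also $R_{\rm AF}\ge R^\circ$.

*Proof:* All receivers will ignore the weak links. We begin with the second claim. Write $E_{ua}=W_{ua}W_{ua}^*$ and $E'_{vb}=W'_{vb}W'^*_{vb}$, where the factors have orthonormal columns. Take $T=3Ln$, and let the tiers transmit in order.

1. Node 1 sends $\mathbf s/\sqrt g\in\mathbb C^n$.
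2. Node $[u]$ sends its received block $\mathbf y_u=\sqrt{\mu(u)/g}\,\mathbf s+\mathbf z_u$.
3. Node $[u,a]$ multiplies its received block by $\sqrt{g/\Gamma}\,W_{ua}^*$ and sends the result. Let $\mathbf y_{uav}$ be the corresponding block received at $[v,\pi_{uv}(a)]$.
4. Node $[v,b]$ sends $W'^*_{vb}\mathbf h_{vb}$, where
$$\mathbf h_{vb}=\sum_{u,a:\ \pi_{uv}(a)=b}\sqrt{\mu(u,v)}\,W_{ua}\mathbf y_{uav}.$$

By (5), $\mathbf h_{vb}$ lies in the range of $E'_{vb}$, so the last step discards nothing. The scheme uses $n(1+2|U|+|V|)\le T$ intervals.

Since $\sum_aE_{ua}=I$, the vector $\mathbf h_v=\sum_b\mathbf h_{vb}$ satisfies

$$\mathbf h_v=\sum_u\sqrt{\mu(u,v)}\Big(\sqrt{g\mu(v\mid u)}\,\big(\mathbf y_u+\Gamma^{-1/2}\mathbf z'_u\big)+\mathbf z_{uv}\Big), \tag{10}$$

where $\mathbf z_u$, $\mathbf z'_u$ and $\mathbf z_{uv}$ are independent $\mathcal{CN}(0,I_n)$ vectors. Each coordinate of $\mathbf h_v$ has variance at most $\mu(v)^2+2g\mu(v)+\mu(v)\le4g$. The vectors $\mathbf h_{vb}$, $b\in B$, are orthogonal, so each has energy at most $4gn$. The energies in the first three steps are at most $n/g$, $2n$ and $3g\operatorname{rank}E_{ua}$. All the budgets are therefore met.

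Summing (10) gives

$$\sum_v\mathbf h_v=\mathbf s+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}\big(0,(g+1+g/\Gamma)I\big), \tag{11}$$

with $\mathbf w$ independent of $\mathbf s$. The destination multiplies the block from $[v,b]$ by $\Gamma^{-1/2}W'_{vb}$ and adds the results. It obtains (11) with further white noise of variance $|V|/\Gamma$. The total noise variance is at most $g+2$, so the rate is at least

$$\frac1{3L}\log\frac{g+3}{g+2}\ge R^\circ .$$

For the first claim, let $n$ be a multiple of every $|A_u|$. Let the $E_{ua}$ be coordinate projections of rank $n/|A_u|$ that sum to $I$, and retain steps 1–3. These steps meet the budgets because $p_{ua}\ge1/|A_u|$, and (10) and (11) still hold. Each coordinate of $\mathbf h_{vb}$ is a partial sum over $u$ in (10), so its variance is at most $4g$.

Choose a rational $\Delta>0$ with

$$\sqrt{\frac{g+3/2}{g+5/2}}+|V||B|\Delta\le\sqrt{\frac{g+2}{g+3}}.$$

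A clipped uniform quantizer with a computable number $\nu$ of levels has root-mean-square error at most $\Delta$ on every zero-mean complex Gaussian variable of variance at most $4g$. Node $[v,b]$ applies it to each coordinate of $\mathbf h_{vb}$.

Set $\Gamma=2g+|V|+\nu^{|B|}$, and give each node $[v,b]$ an average of $n/|B|$ intervals per frame. Its link can then carry $(n/|B|)\log(1+4g|B|\Gamma)>n\log\nu$ nats per frame. Channel coding over many frames therefore delivers the quantized values reliably.

The destination adds these values and applies the minimum mean-square error coefficient for (11). Since $g/\Gamma\le1/2$, the triangle inequality bounds its mean-square error per coordinate by $(g+2)/(g+3)$. The mutual information per frame is thus at least $n\log\frac{g+3}{g+2}$, and $C\ge R^\circ$. ∎

## IV. AN UPPER BOUND FOR ALL POWER AND RESOURCE ALLOCATIONS

We now show that a small game value forces a small rate for every linear scheme. The bound does not depend on $\Gamma$, the profile, or the frame length.

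*Proposition 2:* If $\omega^*(G)\le\beta^8$, then $\mathcal N(G,p,g,\beta)$ satisfies

$$R_{\rm AF}\le\frac{100g\sqrt\beta}{L}=300g(g+3)\sqrt\beta\,R^\circ. \tag{12}$$

If instead $d\,\omega(G)\le\beta^8$, the same bound holds for $R_d$.

*Proof:* Fix a feasible scheme, and put $K=T/(3L)$.

*Step 1: Removing the weak links.* Let $\mathsf P$ be the joint law of $\mathbf s$ and all the received samples. Let $\mathsf P_0$ be that law when the same coefficients are used but the weak gains are set to zero. The chain rule for relative entropy and (8) give

$$D:=D(\mathsf P\|\mathsf P_0)=\sum_{(i,j)\ \rm weak}\gamma_{ij}\,\mathsf E_{\mathsf P}\|\mathbf x_i\|^2\le\beta^2K. \tag{13}$$

The energy constraints may fail under $\mathsf P_0$. However, Appendix B shows that for every vector $\mathbf x$ of transmitted symbols and every $\lambda>0$,

$$\log\det\big(I+\lambda\operatorname{cov}_{\mathsf P_0}(\mathbf x)\big)\le D+\lambda\,\mathsf E_{\mathsf P}\|\mathbf x\|^2, \tag{14}$$

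and that

$$I_{\mathsf P}(\mathbf s;\mathbf y_0)\le2D+2I_{\mathsf P_0}(\mathbf s;\mathbf y_0). \tag{15}$$

From now on we work under $\mathsf P_0$. A sample received on a weak link is then just private noise of its receiver.

*Step 2: Reduction to a count of signal dimensions.* Let $Q$ be the covariance of $\mathbf x_1$, and write $\mathbf y_u=\sqrt{\mu(u)}\,\mathbf x_1+\mathbf z_u$. Let $\mathbf z_{uav}$ be the noise on the link from $[u,a]$ to $[v,\pi_{uv}(a)]$. Stack all the $\mathbf z_u$ and $\mathbf z_{uav}$ into a vector $\mathbf z$, which is white and independent of $(\mathbf s,\mathbf x_1)$.

Whatever the schedule, there are matrices $F_{ua}$ and $F'_{uav}$ such that, up to additive terms independent of $(\mathbf s,\mathbf x_1,\mathbf z)$, Node $[u,a]$ sends $F_{ua}\mathbf y_u$ and Node $[v,b]$ sends

$$\mathbf o_{vb}=\sum_{u,a:\ \pi_{uv}(a)=b}F'_{uav}\Big(\sqrt{\mu(v\mid u)}\,F_{ua}\mathbf y_u+\mathbf z_{uav}\Big). \tag{16}$$

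If $r_{vb}$ is the length of $\mathbf o_{vb}$, then $\sum_{v,b}r_{vb}\le T$.

Stacking (16) gives $\mathbf o=\Phi(H\mathbf x_1+\mathbf z)$ for some matrix $\Phi$. Here $H$ has the block $\sqrt{\mu(u)}\,I$ in the position of $\mathbf z_u$ and zeros elsewhere, so $H^*H=I$. The matrix $\Phi^+\Phi$, where $\Phi^+$ is the pseudoinverse, is an orthogonal projection, and observing $\mathbf o$ is equivalent to observing $\Phi^+\mathbf o$. Put $J=H^*\Phi^+\Phi H$, so that $0\preceq J\preceq I$. Data processing gives

$$I_{\mathsf P_0}(\mathbf s;\mathbf y_0)\le I(\mathbf x_1;\mathbf o)=\log\det\big(I+Q^{1/2}JQ^{1/2}\big).$$

Let $k$ be the number of eigenvalues of $J$ that exceed $\beta$, and let the columns of $Z$ be corresponding orthonormal eigenvectors. Since $J\preceq\beta I+ZZ^*$,

$$\begin{aligned}I_{\mathsf P_0}(\mathbf s;\mathbf y_0)&\le\log\det(I+\beta Q)+\log\det\big(I_k+Z^*Q(I+\beta Q)^{-1}Z\big)\\&\le D+\beta K/g+k\log(1+1/\beta),\end{aligned} \tag{17}$$

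where we used (14) for $\mathbf x_1$. We will show that

$$k\le144g\beta K. \tag{18}$$

Assume that $k\ge1$. Define $\Xi=(Z^*JZ)^{-1}Z^*H^*\Phi^+$ and $\Psi=\Xi\Phi$. Then

$$\Psi HZ=I_k,\qquad \|\Psi\|^2=\operatorname{tr}\big((Z^*JZ)^{-1}\big)\le k/\beta. \tag{19}$$

Let $\Xi_{vb}$ be the $k\times r_{vb}$ block of $\Xi$ that multiplies $\mathbf o_{vb}$. By (16), the blocks of $\Psi$ that multiply $\mathbf z_{uav}$ and $\mathbf z_u$ are

$$\Psi_{uav}=\Xi_{v,\pi_{uv}(a)}F'_{uav},\qquad \Psi_u=\sum_{v,a}\sqrt{\mu(v\mid u)}\,\Psi_{uav}F_{ua}. \tag{20}$$

*Step 3: The power allocation gives the first strategy.* Put $\tilde F_{ua}=F_{ua}Z$ and $S_u=\sum_a\tilde F_{ua}^*\tilde F_{ua}$. Let $\Pi_u$ project onto the eigenspaces of $S_u$ with eigenvalues at most $\beta^{-2}$.

Let $F_u$ be the vertical stack of the $F_{ua}$, $a\in A_u$. The stacked transmissions of the nodes $[u,a]$ have covariance at least $F_uF_u^*$ under $\mathsf P_0$, which is the contribution of $\mathbf z_u$. Their energy under $\mathsf P$ is at most $6gK$. Since $S_u=Z^*F_u^*F_uZ$, inequality (14) gives

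$$(\log2)\operatorname{tr}(I-\Pi_u)\le\log\det(I+\beta^2S_u)\le\log\det(I+\beta^2F_uF_u^*)\le7g\beta^2K.$$

Therefore,

$$\operatorname{tr}(I-\Pi_u)\le16g\beta^2K. \tag{21}$$

The matrices $M_{ua}=\beta^2\,\Pi_u\tilde F_{ua}^*\tilde F_{ua}\Pi_u$ are positive semidefinite and satisfy $\sum_aM_{ua}\preceq I$.

*Step 4: The resource allocation gives the second strategy.* Let $\Omega_{vb}$ be the orthogonal projection onto the range of $\Xi_{vb}$. Its rank is at most $r_{vb}$. Put $S'_v=\sum_b\Omega_{vb}$, and let $\Pi'_v$ project onto the eigenspaces of $S'_v$ with eigenvalues at most $\beta^{-4}$. By (7), $\sum_v\mu(v)\operatorname{tr}S'_v\le T/L=3K$, and hence

$$\sum_v\mu(v)\operatorname{tr}(I-\Pi'_v)\le3\beta^4K. \tag{22}$$

The matrices $M'_{vb}=\beta^4\,\Pi'_v\Omega_{vb}\Pi'_v$ are positive semidefinite and satisfy $\sum_bM'_{vb}\preceq I$.

*Step 5: Combining the two strategies.* In the following sums, $b$ stands for $\pi_{uv}(a)$. Take the trace of the identity in (19), and use (20) and $\Omega_{vb}\Psi_{uav}=\Psi_{uav}$. This gives

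$$k=\sum_u\sqrt{\mu(u)}\operatorname{tr}\big(\Psi_uZ(I-\Pi_u)\big)+\sum_{u,v,a}\sqrt{\mu(u,v)}\operatorname{tr}\big(\Psi_{uav}\tilde F_{ua}\Pi_u\Omega_{vb}\big).$$

Insert $I=\Pi'_v+(I-\Pi'_v)$ before $\Omega_{vb}$, and apply the Cauchy–Schwarz inequality to each of the three resulting sums. By (19) and (21),

$$k\le\sqrt{k/\beta}\,\Big(4\beta\sqrt{gK}+\sqrt{\Sigma_1}+\sqrt{\Sigma_2}\Big), \tag{23}$$

where

$$\Sigma_1=\sum_{u,v,a}\mu(u,v)\big\|\tilde F_{ua}\Pi_u\Pi'_v\Omega_{vb}\big\|^2,\qquad \Sigma_2=\sum_{u,v,a}\mu(u,v)\big\|\tilde F_{ua}\Pi_u(I-\Pi'_v)\Omega_{vb}\big\|^2.$$

The first of these sums is controlled by the game. By (4),

$$\Sigma_1=\beta^{-6}\sum_{u,v,a}\mu(u,v)\operatorname{tr}(M_{ua}M'_{vb})\le\beta^{-6}k\,\omega^*(G)\le\beta^2k. \tag{24}$$

In the second, we drop $\Omega_{vb}$, sum over $a$, and use (22) to obtain

$$\Sigma_2\le\sum_{u,v}\mu(u,v)\operatorname{tr}\big((I-\Pi'_v)\Pi_uS_u\Pi_u\big)\le3\beta^2K.$$

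Thus (23) gives $\sqrt k\le\sqrt\beta\,(6\sqrt{gK}+\sqrt k)$. Since $\sqrt\beta\le1/2$, this proves (18).

Combining (13), (15), (17) and (18) with $\log(1+x)\le\sqrt x$, we find that

$$I_{\mathsf P}(\mathbf s;\mathbf y_0)\le\big(4\beta^2+2\beta/g+288g\sqrt\beta\big)K\le300g\sqrt\beta\,K.$$

Division by $T=3LK$ proves (12).

*Step 6: Short blocks.* For a scheme allowed in $R_d$, the matrices $F_{ua}$, $\Phi$, $H$ and $J$ are block diagonal with respect to the sub-frames. Choose $Z$ to be block diagonal as well. Then so are $\Xi$, $M_{ua}$ and $M'_{vb}$, and the last two have diagonal blocks of sizes $k_i\le d$, with $\sum_ik_i=k$.

Within a nonempty block, $\operatorname{tr}(MM')\le\operatorname{tr}M\operatorname{tr}M'$. The traces divided by $k_i$ are sub-probability distributions on the answers. That block therefore contributes at most $k_i^2\omega(G)$ to the sum in (24). Hence $\Sigma_1\le\beta^{-6}kd\,\omega(G)\le\beta^2k$, and the rest of the proof is unchanged. ∎

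## V. UNCOMPUTABILITY OF THE OPTIMAL ALLOCATION

Call a network *$\epsilon$-tight* if all its gains are positive, its inter-user gains are symmetric, and $(1-\epsilon)\bar C\le C\le\bar C$. Throughout this section, $f$ is a computable positive integer-valued function with $\log f(N)/\log N\to0$.

*Theorem 1:* Let $0<\epsilon\le1/2$ and $f\ge3$. No algorithm decides, for an $\epsilon$-tight network that is promised to satisfy one of

$$\text{(i) }R_{\rm AF}\ge(1-\epsilon)C,\qquad\qquad\text{(ii) }R_{\rm AF}\le C/f(N),$$

which one holds. More strongly, no algorithm accepts all such networks of type (ii) and none of type (i), even if it may run forever on inputs that it does not accept.

*Proof:* Fix an integer $g\ge4/\epsilon$. By (6), there is an absolute rational $\kappa\in(0,1)$ such that $\omega^*(G)\le35/36$ implies $\omega^*(G^t)\le\kappa^{8t}$ for all $t$.

Given a Turing machine, compute the game $G$ of Lemma 1, and let $G_t$ be the balanced version of $G^t$. The number $N_t$ of users in Table I does not depend on the profile, and grows at most exponentially in $t$. Hence $\log f(N_t)=o(t)$. We can therefore find, by search, a $t$ for which $\beta=\kappa^t$ satisfies

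$$\beta\le1/g,\qquad 300g(g+3)\sqrt\beta\,f(N_t)\le1.$$

Form the finite list of networks $\mathcal N(G_t,p,g,\beta)$, one for each profile $p$, in their reciprocal form. By Proposition 1 and (9), all of them are $\epsilon$-tight.

If the machine halts, some profile supports a perfect family. For that profile, $R_{\rm AF}\ge R^\circ\ge(1-\epsilon)C$, so the list contains a network of type (i).

If the machine does not halt, Proposition 2 gives $R_{\rm AF}\le R^\circ/f(N_t)\le C/f(N_t)$ for every profile. The whole list is then of type (ii).

An algorithm of the stated kind would thus accept every network in the list exactly when the machine does not halt. The set of non-halting machines would be recursively enumerable, which is false. ∎

The second statement of the theorem also limits converse techniques. No effective procedure that produces only valid upper bounds on $R_{\rm AF}$ can certify $R_{\rm AF}<(1-\epsilon)^2\bar C$ on all the networks of type (ii). The consequences for design are as follows.

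*Corollary 1:* Even on fully connected reciprocal networks, no algorithm always returns any one of the following:

a) a rational $\hat R$ with $R_{\rm AF}/f(N)\le\hat R\le f(N)R_{\rm AF}$;

b) an integer $T_0$ such that some feasible linear scheme with $T\le T_0$ has rate at least $R_{\rm AF}/f(N)$;

c) a feasible linear scheme with rate at least $R_{\rm AF}/f(N)$.

*Proof:* Apply Theorem 1 with $\epsilon=1/2$ and with $8f^2$ in place of $f$. Type (i) then implies $R_{\rm AF}\ge\bar C/4$, and type (ii) implies $R_{\rm AF}\le\bar C/(8f^2)$.

In case a), we would have $\hat R\ge\bar C/(4f)$ for type (i) and $\hat R\le\bar C/(8f)$ for type (ii). This would separate the two types.

In case b), choose for each $T\le T_0$ a rational $\rho_T$ strictly between $e^{T\bar C/(8f)}$ and $e^{T\bar C/(4f)}$. The network is of type (i) exactly when some feasible scheme with $T\le T_0$ has $e^{I(\mathbf s;\mathbf y_0)}\ge\rho_T$. There are finitely many schedules, and $\mathbf s$ may be taken to have dimension $T$. The energies are polynomials in the real and imaginary parts of the coefficients, and $e^{I(\mathbf s;\mathbf y_0)}$ is a ratio of such polynomials, all with algebraic coefficients. The test is therefore decidable by Tarski's theorem [16], a contradiction.

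An algorithm for c) would give one for b). ∎

## VI. COMPARISON WITH SYMBOL-BY-SYMBOL RELAYING

This section has two goals. We first show that conventional AF is always within a polynomial factor of capacity, which limits any strengthening of Theorem 1. We then show that it can lose a polynomial factor even against linear relaying.

*Proposition 3:* Symbol-by-symbol AF along a path that maximizes the smallest product $\gamma_{ij}\bar P_i$ on its links attains a rate of at least $C/(3N^3)$.

*Proof:* Let $w$ be that max-min value. Apply (3) to the set of nodes reachable from Node 1 through links with $\gamma_{ij}\bar P_i>w$. This gives $C\le\log(1+N^2w)\le N^2\log(1+w)$. We may thus assume that $w>0$.

Let $m=\max(1,w)$, and give each of the at most $N$ transmitters on the path the fraction $\min(1,w)/N$ of the frame. Each hop then has an SNR $\sigma_\ell\ge Nm$. The end-to-end SNR $\sigma$ of an AF chain satisfies

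$$1+1/\sigma=\prod_\ell(1+1/\sigma_\ell)\le e^{1/m}\le1+2/m.$$

The rate is therefore at least $\frac{\min(1,w)}N\log(1+m/2)\ge\frac{2}{5N}\log(1+w)$. ∎

*Theorem 2:* There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1/2]$, there are explicit $\epsilon$-tight networks, with $N$ arbitrarily large, for which

$$R_{\rm AF}\ge(1-\epsilon)C\qquad\text{and}\qquad R_d\le N^{-c}\,C\quad\text{for all }d\le N^c.$$

*Proof:* Let $G$ be the Mermin–Peres magic square game [17]. The first player receives one of the six rows and columns of a $3\times3$ array. That player assigns signs to its cells, with product $-1$ for the last column and $+1$ otherwise. The second player receives one of those three cells and must give the same sign. Both choices are uniform.

No assignment satisfies all six parity conditions, so $\omega(G)<1$. On the other hand, [17] gives nine Hermitian $4\times4$ involutions that commute along each line and have the required products. Their spectral projections, together with the rank-one joint spectral projections of each line, form a perfect family.

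Raz's theorem [18] states that the classical value of $G^t$ decays exponentially whenever $\omega(G)<1$. Thus $\omega(G^t)\le\kappa^{16t}$ for some rational $\kappa\in(0,1)$. Use the balanced version of $G^t$, with $g=\lceil4/\epsilon\rceil$, $\beta=\kappa^t$ and $p_{ua}=4^{-t}$, and take $t$ large. Proposition 1 and (9) show that the network is $\epsilon$-tight and that $R_{\rm AF}\ge(1-\epsilon)C$.

We have $6^t\le N\le c_0^t$ for an absolute constant $c_0$. Choose $c>0$ with $c_0^c\le\kappa^{-1/4}$. If $d\le N^c$, then $d\,\omega(G^t)\le\beta^8$. For large $t$, Proposition 2 then gives

$$R_d\le300g(g+3)\kappa^{t/2}C\le\kappa^{t/4}C\le N^{-c}C. \qquad ∎$$

Theorem 2 does not rely on MIP\*=RE. Its near-capacity scheme uses source blocks of length $4^t\le N$.

## VII. CONCLUSION

We have shown that, for an unrestricted number of users and unrestricted linear block processing, the jointly optimal power and channel resource allocation cannot be computed within any computable subpolynomial factor. This remains true when the channels are reciprocal and the Shannon capacity is almost known. Block processing can be worth a polynomial factor in rate, and the frame length that it requires has no computable bound. We have not determined whether a factor $N^c$ is unattainable for some fixed $c>0$, nor what happens when messages are limited to two or three hops.

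## APPENDIX A
## PROOF OF LEMMA 1

We use the following result of [6]; see also [5, Theorem 5], and the discussion there of how to list the game explicitly. From a Turing machine one can compute a finite two-player game $G_0$, with rational question probabilities and a general acceptance rule, such that:

- If the machine does not halt, then $\omega^*(G_0)\le1/2$.
- If it halts, then projective measurements $X_{q_1b_1}$ and $Y_{q_2b_2}$ on a finite-dimensional space $\mathcal H$ win with certainty on some unit vector $\psi\in\mathcal H\otimes\mathcal H$. Each of these projections $P$ satisfies $(P\otimes I)\psi=(I\otimes P)\psi$. Furthermore, $X_{q_1b_1}$ and $Y_{q_2b_2}$ commute whenever $(q_1,q_2)$ has positive probability.

The conversion to a projection game is standard; cf. [15]. The first player receives $u=(q_1,q_2)$, and $A_u$ is the set of accepted pairs $(b_1,b_2)$. The second player receives $v=(i,q_i)$, with $i$ uniform on $\{1,2\}$, and $\pi_{uv}(b_1,b_2)=b_i$.

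If some $A_u$ is empty, the machine cannot halt. In that case we output a fixed game of value $1/2$: take two equally likely questions $u\in\{1,2\}$, one question $v$, and $\pi_{uv}\equiv u$.

*Halting case.* Let $\mathcal H_0$ be the span of the Schmidt vectors of $\psi$ in the first factor. The identity $(P\otimes I)\psi=(I\otimes P)\psi$ makes $\mathcal H_0$ invariant under every measurement projection. For a rejected pair,

$$(X_{q_1b_1}Y_{q_2b_2}\otimes I)\psi=(X_{q_1b_1}\otimes Y_{q_2b_2})\psi=0,$$

so $X_{q_1b_1}Y_{q_2b_2}$ vanishes on $\mathcal H_0$. Hence the restrictions to $\mathcal H_0$ of

$$E_{u,(b_1,b_2)}=X_{q_1b_1}Y_{q_2b_2},\qquad E'_{(1,q_1),b}=X_{q_1b},\qquad E'_{(2,q_2),b}=Y_{q_2b}$$

satisfy (5).

*Non-halting case.* Take any strategy for the projection game. By Naimark dilation we may assume that it is projective. Let $\delta_i$ be its losing probability given $i$. Let $X^{q_1q_2}_b$ be the first player's projection for reporting $b_1=b$, and let $Y^{i,q_i}_b$ be the second player's projections. Expanding the square gives

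$$\mathsf E\sum_b\big\|(X^{q_1q_2}_b\otimes I-I\otimes Y^{1,q_1}_b)\psi\big\|^2=2\delta_1.$$

Let $q_2'$ be a conditionally independent copy of $q_2$ given $q_1$. The triangle inequality yields

$$\mathsf E\sum_b\big\|\big((X^{q_1q_2}_b-X^{q_1q_2'}_b)\otimes I\big)\psi\big\|^2\le8\delta_1. \tag{25}$$

Now play $G_0$ as follows. The first player samples $q_2'$ and measures $X^{q_1q_2'}$, and the second measures $Y^{2,q_2}$. The losing probability is

$$\mathsf E\sum_{(b_1,b_2)\notin A_{(q_1,q_2)}}\big\|(X^{q_1q_2'}_{b_1}\otimes Y^{2,q_2}_{b_2})\psi\big\|^2.$$

With $q_2$ in place of $q_2'$, this expression is at most $\delta_2$, since the first player of the projection game always reports an accepted pair. By (25) and the triangle inequality, the losing probability is at most $(\sqrt{\delta_2}+\sqrt{8\delta_1})^2\le9(\delta_1+\delta_2)$. It is also at least $1/2$. Hence $(\delta_1+\delta_2)/2\ge1/36$. ∎

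## APPENDIX B
## PROOF OF (14) AND (15)

Both bounds follow from the Donsker–Varadhan inequality

$$\mathsf E_{\mathsf P}\,\phi\le D+\log\mathsf E_{\mathsf P_0}e^{\phi}, \tag{26}$$

which is Jensen's inequality applied to $\phi-\log(d\mathsf P/d\mathsf P_0)$.

For (14), take $\phi=-\lambda\|\mathbf x\|^2$. Under $\mathsf P_0$ the vector $\mathbf x$ is circular Gaussian, so $\mathsf E_{\mathsf P_0}e^\phi=\det(I+\lambda\operatorname{cov}_{\mathsf P_0}(\mathbf x))^{-1}$.

For (15), let $p$ and $p_0$ denote densities under the two laws, and take $\phi=\log\big(p_0(\mathbf y_0\mid\mathbf s)/p_0(\mathbf y_0)\big)$. The law of $\mathbf s$ is the same under both. Therefore, by data processing for relative entropy,

$$I_{\mathsf P}(\mathbf s;\mathbf y_0)=\mathsf E_{\mathsf P}\log\frac{p(\mathbf y_0\mid\mathbf s)}{p_0(\mathbf y_0\mid\mathbf s)}+\mathsf E_{\mathsf P}\,\phi-\mathsf E_{\mathsf P}\log\frac{p(\mathbf y_0)}{p_0(\mathbf y_0)}\le D+\mathsf E_{\mathsf P}\,\phi.$$

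Regard $\mathbf s$ and $\mathbf y_0$ as real Gaussian vectors under $\mathsf P_0$, and let $\varrho_j$ be their canonical correlations. These are less than one, because of the noise at the destination. In canonical coordinates the law is a product of bivariate normal laws and independent coordinates, and Gaussian integration gives

$$\mathsf E_{\mathsf P_0}e^\phi=\prod_j(1-\varrho_j^2)^{-1}=\exp\big(2I_{\mathsf P_0}(\mathbf s;\mathbf y_0)\big).$$

Substitution in (26) proves (15). ∎
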